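\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{{\mathbb R}}
\def\Prob{\mathop{\mathsf{Prob}}}
\def\bfE{{\mathbf E}}
\def\Oh{{\mathcal O}}
\def\Id{{\mathrm{Id}}}
\def\RR{{\mathscr R}}
\def\cc{{\boldsymbol c}}
\def\mm{{\boldsymbol m}}
\def\uu{{\mathsf u}}
\def\rt{^{\mathsf T}}
\def\smin{\sigma_{\min}}
\def\vol{\mathop{\mathrm{vol}}}

\begin{document}

\title{\bf Sparsity patterns on which partial pivoting\\ is unstable on average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\footnotesize {\bf Abstract.\quad}
We construct $n\times n$ patterns with $\Oh(n)$ nonzero positions which, when
filled with independent standard Gaussians, give with probability tending to
one a matrix with polynomial condition number and growth factor
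$e^{\Omega(n)}$ under partial pivoting. The columns are eliminated in their
given order. Growth $\exp(\Omega(n/\log^4 n))$ occurs already for the cyclic
staircase pattern with suitable block sizes. On the first family, elimination
loses $\Omega(n)$ digits in the limit of small unit roundoff, whereas the
condition of the system accounts for only $\Oh(\log n)$.
}
\end{quote}

\section{Introduction}

Gaussian elimination with partial pivoting can magnify the entries of an
$n\times n$ matrix by a factor $2^{n-1}$~\cite{Wilkinson61}, and yet it is the
standard method for solving linear systems. The accepted way of reconciling
these facts, put forward by L.N.~Trefethen and R.~Schreiber~\cite{TS90}, is
roughly this:
\begin{quote}
{\sl Partial pivoting is stable in practice because large growth needs a special
arrangement of values and signs, and random data do not produce one.}
\end{quote}
For dense Gaussian matrices this is now a theorem. H.~Huang and
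K.~Tikhomirov~\cite{HT24} proved that their growth factor is polynomial in $n$
with high probability, and J.~Urschel~\cite{Urschel26} that it is rarely much
larger than $\sqrt n$. D.~Spielman and X.~Yu~\cite{SY26} showed that large
growth is more likely than had been conjectured, but it remains exceptional.

Large systems, however, are usually sparse. A probabilistic model for them was
studied by D.~Cheung and F.~Cucker~\cite{CC09} (see also~\cite{CC13}): fix any
pattern of zeros and fill the other positions with independent standard
Gaussians. They proved that, for every pattern which does not force singularity
and for Gaussian $b$, the componentwise condition number of the system $Ax=b$
satisfies
\begin{equation}\label{eq:CC}
  \bfE(\log_+\cc(A,b))=\Oh(\log n).
\end{equation}
For the triangular pattern this explains why substitution is accurate although
the normwise condition number is exponentially large~\cite{VT98}. For other
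patterns~\eqref{eq:CC} says only that the data determine the solution well. In
their closing remark, Cheung and Cucker suggest that Gaussian elimination
benefits too, since its triangular systems need only avoid the very small set
of componentwise ill-conditioned ones. One is led to ask whether elimination
delivers, for every pattern, the accuracy that~\eqref{eq:CC} makes possible.

The known examples of large growth do not answer this question.
S.~Wright~\cite{Wright93} and L.~Foster~\cite{Foster94} found such examples in
discretizations of differential and integral equations, and R.~Shah and
J.~Urschel~\cite{SU26} obtain growth $2^{n-1}$ with $4n-4$ nonzero entries. In
all of these the values of the entries are prescribed or strongly dependent. To
our knowledge, no pattern was known for which independent Gaussian entries
typically give more than polynomial growth.

We show that the answer is negative. Write $\rho$ for the growth factor of
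partial pivoting, with the columns taken in their given order, and $\kappa(A)$
for the normwise condition number. Theorem~\ref{th:exp} gives patterns with
$\Oh(n)$ nonzero positions for which, with probability tending to one,
\begin{equation}\label{eq:main}
   \kappa(A)=n^{\Oh(1)}\qquad\mbox{and}\qquad \rho=e^{\Omega(n)}.
\end{equation}
Up to the constant in the exponent, the typical case for these patterns is as
bad as the worst case over all matrices. Nearly as much growth occurs on a
classical pattern, the cyclic staircase, which arises when periodic boundary
value problems are solved by collocation~\cite{ABD00}. For suitable block
sizes, of order $\log^4n$, it has $\kappa(A)=n^{\Oh(1)}$ and
$\rho=\exp(\Omega(n/\log^4n))$ with probability tending to one
(Theorems~\ref{th:cond} and~\ref{th:stair}). Both results extend to threshold
pivoting, with block sizes that depend on the threshold.
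Theorem~\ref{th:acc} turns them into lower bounds for the error of partial
pivoting in floating-point arithmetic with small enough unit roundoff. The
explanation above therefore needs a qualification:
\begin{quote}
{\sl Random entries do not by themselves make partial pivoting stable. The
position of the zeros alone can force exponential growth.}
\end{quote}

The cause is simple. The last rows to survive the elimination of a dense
Gaussian block of order $m$ have entries of size about $\sqrt m$. This is
harmless in a dense matrix. In a sparse one, these rows compete for the next
pivots with untouched rows of the following block, whose entries have size
about $1$, and they win. Too few rows are then exchanged between blocks, and
the elimination solves a boundary value problem by marching from one end. That
such marching produces growth is Wright's observation. What is new is that
random entries bring it about, and sustain it over a very large number of
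blocks.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$, and $A[I,J]$ for the submatrix of $A$ with rows
in $I$ and columns in $J$. Norms are Euclidean or spectral,
$\kappa(A)=\|A\|\|A^{-1}\|$, and $\sigma_1\geq\sigma_2\geq\cdots\geq\smin$
denote singular values. The letter $C$ stands for absolute constants, whose
value may change from line to line.

\begin{definition}
A {\em pattern} is a set $S\subseteq[n]^2$. We write $A\sim\RR_S$ if the entries
$a_{ij}$ with $(i,j)\in S$ are independent $N(0,1)$ variables and the others are
zero. A matrix is {\em Gaussian} if all its entries are independent $N(0,1)$
variables.
\end{definition}

A minor of $A\sim\RR_S$ is a polynomial in the entries, so it is either
identically zero or almost surely nonzero.

Let $A$ be nonsingular. At step $t$ of an {\em elimination} of $A$ one selects
a row $p_t$ among the {\em active} rows, that is, those not selected before. Its
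current entry in column $t$, the pivot, must be nonzero. Multiples of row $p_t$
are then subtracted from the other active rows to clear that column. Rows keep
their original numbers, and we put $P_t=\{p_1,\ldots,p_t\}$. The {\em growth
factor} $\rho\geq1$ is the largest modulus of an entry at any stage, divided by
$\max|a_{ij}|$. Arithmetic is exact, except in Section~\ref{sec:acc}.

\begin{definition}
Let $\lambda\geq1$. An elimination is {\em $\lambda$-bounded} if all its
multipliers have modulus at most $\lambda$. A pivoting rule is {\em causal} if
$p_t$ is a measurable function of the first $t$ columns of $A$.
\end{definition}

Partial pivoting is causal and $1$-bounded. Threshold pivoting with threshold
$1/\lambda$~\cite{DER86} is $\lambda$-bounded. It is causal when the choice among
the eligible rows depends on the pattern and the earlier pivots, as it does when
one tries to limit fill-in. Every $\lambda$-bounded elimination has
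$\rho\leq(1+\lambda)^{n-1}$.

\begin{lemma}\label{lem:elim}
After $t$ steps of an elimination, the following hold.
\begin{description}
\item[(i)] The matrix $A[P_t,[t]]$ is nonsingular.
\item[(ii)] The active row $i$ equals $z_iA$, where $z_i$ is the unique row
vector supported on $P_t\cup\{i\}$ such that $z_i(i)=1$ and $z_iA$ vanishes on
$[t]$. If $z$ is any row vector such that $zA$ vanishes on $[t]$, then
$z=\sum_{i\ \mathrm{active}}z(i)z_i$.
\item[(iii)] Let $v$ be the unique vector supported on $[t+1]$ such that
$v_{t+1}=1$ and $Av$ vanishes on $P_t$. The entry of the active row $i$ in
column $t+1$ is $(Av)_i$.
\end{description}
\end{lemma}

\begin{proof}
The determinant in (i) is, up to sign, the product of the pivots. Only pivot
rows have been subtracted from row $i$, so $z_i$ exists, and it is unique by
(i). The vector $z-\sum z(i)z_i$ is supported on $P_t$ and annihilates the first
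$t$ columns, so it is zero by (i). Finally, $(z_iA)_{t+1}=z_iAv=(Av)_i$.
\end{proof}

Let $\chi_p$ denote the norm of a Gaussian vector in $\R^p$. For an $r\times p$
Gaussian matrix $G$ and $t\geq0$ we have the standard bounds (see~\cite{DS01})
\begin{equation}\label{eq:tails}
\begin{gathered}
 \Prob\{\|G\|\geq\sqrt r+\sqrt p+t\}\leq e^{-t^2/2},\\
 \Prob\{\chi_p\geq\sqrt p+t\}\leq e^{-t^2/2},\qquad
 \Prob\{\chi_p\leq\sqrt p/2\}\leq e^{-p/4}.
\end{gathered}
\end{equation}
We also use the moments
\begin{equation}\label{eq:mom}
 \bfE\chi_p^s=2^{s/2}\,\frac{\Gamma((p+s)/2)}{\Gamma(p/2)}\qquad(s>-p).
\end{equation}
In particular, $\bfE\chi_1^{-1/2}<1.73$.

\begin{lemma}\label{lem:gauss}
\begin{description}
\item[(i)] If $G$ is an $r\times p$ Gaussian matrix with $r\geq p$, then
$\Prob\{\smin(G)\leq t\}\leq p^{3/2}t$.
\item[(ii)] Let $F$ be an $m\times(m-r)$ Gaussian matrix, $1\leq r<m$. Let $Q$
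be an $r\times m$ matrix with orthonormal rows, chosen as a measurable function
of $F$, such that $QF=0$. Let $\alpha$ be the largest norm of a column of $Q$.
Then
$$
 \Prob\left\{\alpha\geq\frac{2(\sqrt r+t)}{\sqrt m}\right\}
 \leq m\bigl(e^{-t^2/2}+e^{-m/4}\bigr),\qquad
 \bfE\alpha\leq C\sqrt{\frac{r\ln m}{m}}.
$$
If $B$ is Gaussian and independent of $F$, then so is $QB$.
\end{description}
\end{lemma}

\begin{proof}
(i) If $\smin(G)\leq t$, then some column lies within $\sqrt p\,t$ of the span
of the others. For each column this has probability at most $\sqrt p\,t$.

(ii) The row space of $Q$ is uniformly distributed. Hence the norm of each
column of $Q$ is distributed as $\|(g_1,\ldots,g_r)\|/\|g\|$ with $g$ Gaussian in
$\R^m$, and the tail bound follows from~\eqref{eq:tails}. For the expectation,
take $t=2\sqrt{\ln m}$ and use $\alpha\leq1$. The last statement follows by
conditioning on $F$.
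\end{proof}

\section{Condition of Staircase Matrices}\label{sec:cond}

Let $N\geq2$, $1\leq w<m$ and $n=Nm$. Divide the rows into consecutive sets
$R_1,\ldots,R_N$ of size $m$. Divide the columns into consecutive sets
$I_1,O_1,\ldots,I_N,O_N$ with $|I_j|=m-w$ and $|O_j|=w$, and put $O_0=O_N$. The
{\em cyclic staircase} with block size $m$ and overlap $w$ is the pattern
$$
  S(N,m,w)=\bigcup_{j=1}^N R_j\times(O_{j-1}\cup I_j\cup O_j).
$$
We call $D_j$, $F_j$ and $B_j$ the parts of $A$ in the rows $R_j$ and the columns
$O_{j-1}$, $I_j$ and $O_j$, respectively. For $N=3$,
$$
 A=\begin{pmatrix}
 F_1&B_1&0&0&0&D_1\\
 0&D_2&F_2&B_2&0&0\\
 0&0&0&D_3&F_3&B_3
 \end{pmatrix}.
$$
The pattern contains the diagonal, so $A$ is almost surely nonsingular. We first
show that it is well conditioned.

\begin{theorem}\label{th:cond}
Let $w$ be even and $A\sim\RR_{S(N,m,w)}$. Then $\kappa(A)\leq n^C$ with
probability at least $1-C/n$.
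\end{theorem}

Let $Q_j$ be the $w\times m$ matrix associated with $F_j$ in
Lemma~\ref{lem:gauss}(ii), and put
$$
  G_j=Q_jB_j,\qquad H_j=Q_jD_j,\qquad T_j=G_j^{-1}H_j.
$$
The $2N$ matrices $G_j,H_j$ are independent $w\times w$ Gaussian matrices. Both
the condition number and the growth factor are governed by products of the
$T_j$. Part (i) of the next lemma is a computation in the manner of
C.~Newman~\cite{Newman86}.

\begin{lemma}\label{lem:prod}
Let $\Pi$ be a product of $\ell\geq1$ independent copies of $G^{-1}H$, where $G$
and $H$ are independent $w\times w$ Gaussian matrices. Let $0<t\leq1$.
\begin{description}
\item[(i)] The distance $d_k(\Pi)$ from the $k$th column of $\Pi$ to the span of
the preceding ones is distributed as a product of $\ell$ independent copies of
$\chi_{w-k+1}/\chi_k$, with independent numerator and denominator.
\item[(ii)] If $w=2k$, then $\Prob\{\sigma_k(\Pi)\leq t^2\}\leq2\sqrt w\,t$.
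\item[(iii)] If $w=3k$ and $k\geq5$, then
$\Prob\{\sigma_k(\Pi)\leq t^2(4/3)^\ell\}\leq2\sqrt w\,t$.
\end{description}
\end{lemma}

\begin{proof}
If $Y=VR$ with $V$ orthogonal and $R$ upper triangular, then $d_k(Y)=|r_{kk}|$
and $d_k(XY)=d_k(XV)d_k(Y)$. The laws of $H$ and $G^{-1}$ are invariant under
right multiplication by orthogonal matrices. Hence $d_k(\Pi)$ is a product of
independent variables, $\ell$ distributed as $d_k(H)$ and $\ell$ as
$d_k(G^{-1})$. The former is a $\chi_{w-k+1}$. For the latter, write $G=RV$. Then
$d_k(G^{-1})=1/|r_{kk}|$, and $|r_{kk}|$ is the distance from the $k$th row of
$G$ to the span of the $w-k$ later rows, which is a $\chi_k$. This proves (i).

Almost surely there is, up to sign, exactly one unit vector $y$ in
$\R^k\times\{0\}$ orthogonal to the first $k-1$ right singular vectors of $\Pi$.
By right invariance, $\pm y$ is uniform on the unit sphere of $\R^k$, so that
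$\Prob\{|y_k|\leq t\}\leq\sqrt k\,t$. Moreover,
$$
  \sigma_k(\Pi)\geq\|\Pi y\|\geq|y_k|\,d_k(\Pi).
$$
If $w=2k$, then~\eqref{eq:mom} gives $\bfE(\chi_k/\chi_{k+1})=1$, and Markov's
inequality yields $\Prob\{d_k(\Pi)\leq t\}\leq t$. If $w=3k$ and $k\geq5$, it
gives $\bfE(\chi_k^2/\chi_{2k+1}^2)=k/(2k-1)\leq9/16$, whence
$\Prob\{d_k(\Pi)\leq t(4/3)^\ell\}\leq t^2$. Parts (ii) and (iii) follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cond}]
It suffices to bound $\|A\|$ and $\|x\|/\|b\|$, where $Ax=b$ and $b$ is supported
on a single $R_h$. Write $x_j$ for the restriction of $x$ to $O_j$ and $b_j$ for
that of $b$ to $R_j$, with indices modulo $N$. Multiplying the equations in $R_j$
by $Q_j$ gives
$$
  H_jx_{j-1}+G_jx_j=Q_jb_j.
$$
Thus $x_j=-T_jx_{j-1}$ for $j\neq h$. For $h\leq i\leq h+N-1$ it follows that
$x_h=Xx_i$ and $x_{h-1}=Yx_i$, where
$$
 X=\pm T_{h+1}^{-1}\cdots T_i^{-1},\qquad Y=\pm T_{h+N-1}\cdots T_{i+1}.
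$$
Therefore $(G_hX+H_hY)x_i=Q_hb_h$. The matrices $X$, $Y$, $G_h$, $H_h$ are
independent. So $G_hX+H_hY=G'M$ with $M=(X\rt X+Y\rt Y)^{1/2}$ and $G'$ Gaussian,
and
$$
  \|x_i\|\leq\frac{\|b\|}{\smin(G')\,\smin(M)}.
$$
If $X$ or $Y$ is an empty product, then $\smin(M)\geq1$. Otherwise let $V_X$ and
$V_Y$ have as rows the first $w/2$ right singular vectors of $X$ and $Y$, and let
$V$ be the $w\times w$ matrix obtained by stacking them. Then
$$
  \smin(M)\geq\min\{\sigma_{w/2}(X),\sigma_{w/2}(Y)\}\,\smin(V).
$$
Lemma~\ref{lem:prod}(ii) applies to both $X$ and $Y$, because $T_j^{-1}$ has the
law of $T_j$. The number $\smin(V)$ depends only on the row spaces of $V_X$ and
$V_Y$, which are independent and uniform. We may realize them as the row spaces
of the two halves of a $w\times w$ Gaussian matrix $G''$. Then $G''=\Delta V$
with $\Delta$ block diagonal and $\|\Delta\|\leq\|G''\|$, so
$\smin(V)\geq1/\kappa(G'')$.

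Finally, the restriction of $x$ to $I_j$ has norm at most
$\|b_j-D_jx_{j-1}-B_jx_j\|/\smin(F_j)$. By~\eqref{eq:tails} and
Lemmas~\ref{lem:gauss}(i) and~\ref{lem:prod}(ii), each of
$$
 \|A\|,\quad\smin(F_j)^{-1},\quad\smin(G')^{-1},\quad\sigma_{w/2}(X)^{-1},\quad
 \sigma_{w/2}(Y)^{-1},\quad\kappa(G'')
$$
is at most $n^C$ with probability at least $1-n^{-3}$. A union bound over $j$ and
the $N^2$ pairs $(h,i)$ finishes the proof.
\end{proof}

\section{Growth on Staircase Matrices}\label{sec:stair}

We next show that elimination is unstable on these well conditioned matrices
when the overlap is at least logarithmic and the blocks are much larger than the
overlap.

\begin{theorem}\label{th:stair}
Let $\lambda\geq1$ and $A\sim\RR_{S(N,m,w)}$, where $w$ is a multiple of $3$,
$$
   w\geq4\ln n\qquad\mbox{and}\qquad m\geq10^{13}\lambda^6w^4.
$$
For every causal $\lambda$-bounded pivoting rule,
$$
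  \Prob\left\{\rho\geq n^{-10}(4/3)^N\right\}\geq1-\frac9n.
$$
\end{theorem}

\begin{corollary}\label{cor:stair}
Fix $\lambda\geq1$ and let $w=6\lceil\ln N\rceil$ and
$m=\lceil10^{13}\lambda^6w^4\rceil$. As $N\to\infty$, the pattern $S(N,m,w)$ has
$\Oh(\log^4n)$ positions in each row and column. For every causal
$\lambda$-bounded rule, with probability $1-\Oh(1/n)$,
$$
  \kappa(A)\leq n^C\qquad\mbox{and}\qquad\rho\geq\exp(\Omega(n/\log^4n)).
$$
\end{corollary}

The corollary is immediate from Theorems~\ref{th:cond} and~\ref{th:stair}. To
prove the theorem we count the rows which the elimination leaves behind. Let
$f_j$ be the number of rows of $R_1\cup\cdots\cup R_j$ that are still active
after $jm$ steps, and let $f_0=0$. Each such row can suppress one growing
direction of the product of the $T_j$, and the next lemma shows that there are
too few of them. As in Wilkinson's analysis of complete
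pivoting~\cite{Wilkinson61}, we compare a product of pivots with Hadamard's
bound.

\begin{lemma}\label{lem:flux}
Under the hypotheses of Theorem~\ref{th:stair}, with probability at least
$1-5/n$ we have $f_j<w/3$ for all $j\leq N-1$.
\end{lemma}

\begin{proof}
Fix $j$ with $1\leq j\leq N-1$ and consider the $w$ steps $t\in O_j$. Call the
rows of $R_1\cup\cdots\cup R_j$ {\em old} and those of $R_{j+1}$ {\em new}. Only
old rows have nonzero entries in the columns before $O_j$. So, when these steps
begin, all pivot rows have been old, exactly $w$ old rows are active, and the
new rows are unchanged. Each of the next $w$ pivot rows is old or new, and
exactly $f_j$ of them are new.

For an active row $i$, let $y_i$ be the restriction to $R_j$ of the vector $z_i$
of Lemma~\ref{lem:elim}(ii). It changes from step to step. The columns $I_j$
have been eliminated and are supported on $R_j$, so $y_iF_j=0$ throughout. That
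is, $y_i$ lies in the row space of $Q_j$.

Just before step $t$, choose an active old row $i$ with $\|y_i\|$ maximal. By
causality, $i$ and $z_i$ are functions of the first $t-1$ columns. Column $t$ is
independent of these and is Gaussian on $R_j\cup R_{j+1}$. Hence the entry of row
$i$ in column $t$ can be written as $sg_t$, where $s\geq\|y_i\|$ and $g_t$ is an
$N(0,1)$ variable which is determined by the first $t$ columns and independent
of the first $t-1$. (If $s=0$, take for $g_t$ a fixed Gaussian entry of column
$t$.) The $g_t$ are therefore independent. As the rule is $\lambda$-bounded, the
pivot $\pi_t$ of step $t$ satisfies
\begin{equation}\label{eq:pivot}
  |\pi_t|\geq\lambda^{-1}|g_t|\max_{i\ \mathrm{old,\ active}}\|y_i\|.
\end{equation}

Put $K=\frac16\sqrt{m/w}$. Since $36\cdot75^6<10^{13}$, we have
$K>(75\lambda\sqrt w)^3$. Let $\mathcal E_j$ be the event that
\begin{itemize}
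\item[(a)] $\|G_j\|\leq3\sqrt w$, and every row of $D_{j+1}$ has norm at most
$3\sqrt w$;
\item[(b)] every column of $Q_j$ has norm at most $1/K$;
\item[(c)] $\prod_{t\in O_j}|g_t|\geq25^{-w}$.
\end{itemize}
Markov's inequality for $\prod|g_t|^{-1/2}$ shows that (c) fails with probability
at most $(1.73/5)^w\leq e^{-w}$. With~\eqref{eq:tails} and
Lemma~\ref{lem:gauss}(ii), we see that $\mathcal E_j$ fails with probability at
most
$$
 e^{-w/2}+me^{-2w}+m(e^{-2w}+e^{-m/4})+e^{-w}\leq5me^{-w/2}\leq\frac{5m}{n^2}.
$$
So all the $\mathcal E_j$ hold with probability at least $1-5/n$. By induction on
$j$, it remains to prove that, on $\mathcal E_j$, the inequality $f_j>f_{j-1}$
implies $f_j<w/3$.

Let $Y$ have as rows the vectors $y_p$ of the $w-f_j$ old rows $p$ selected in
the steps $t\in O_j$, taken as they are when these steps begin. Put
$\vol(Y)=\det(YY\rt)^{1/2}$, or $1$ if there are no such rows. Up to sign,
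$\prod\pi_t$ is the determinant of the $w\times w$ matrix formed by
$YB_j=YQ_j\rt G_j$ and $f_j$ rows of $D_{j+1}$. By (a) and Hadamard's inequality,
\begin{equation}\label{eq:upper}
  0<\prod_{t\in O_j}|\pi_t|\leq\vol(Y)\,(3\sqrt w)^w.
\end{equation}

We now bound the maximum in~\eqref{eq:pivot} from below. When an old row $p$ is
selected, its current $y_p$ is its row of $Y$ plus a combination of the rows of
$Y$ selected earlier. Indeed, the new rows had $y_i=0$ when these steps began.
So $\|y_p\|$ is at least the distance from that row of $Y$ to the span of the
earlier ones, and the product of these distances is $\vol(Y)$.

For the steps at which a new row is selected, we use $f_j>f_{j-1}$. It implies
that some row $i\in R_j$ stays active through all $w$ steps. For this row,
$$
  1=y_i(i)=(y_iQ_j\rt)(Q_je_i)\leq\|y_i\|/K
$$
by (b), so the maximum in~\eqref{eq:pivot} is at least $K$. Multiplying over all
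$w$ steps and using (c),
$$
  \prod_{t\in O_j}|\pi_t|\geq(25\lambda)^{-w}\vol(Y)\,K^{f_j}.
$$
Together with~\eqref{eq:upper}, this gives
$K^{f_j}\leq(75\lambda\sqrt w)^w<K^{w/3}$. Hence $f_j<w/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stair}]
Let $k=w/3$, which is at least $5$, and $\Pi=T_N\cdots T_1$. Assume the
conclusion of Lemma~\ref{lem:flux}, and stop the elimination after $n-w$ steps.
There remain $w$ active rows, and at most $k-1$ of them lie outside $R_N$. Let
$\Sigma$ be the $w\times w$ matrix of their entries in the columns $O_N$.

For a row vector $\zeta\in\R^w$, define $\zeta_N,\ldots,\zeta_1$ by
$$
  \zeta_NG_N=\zeta,\qquad\zeta_jG_j=-\zeta_{j+1}H_{j+1}\quad(j<N),
$$
and let $z=(\zeta_1Q_1,\ldots,\zeta_NQ_N)\in\R^n$. Then $zA$ vanishes on $[n-w]$,
and on $O_N$ it equals
$$
  \zeta_NG_N+\zeta_1H_1=\zeta+(-1)^{N-1}\zeta\Pi.
$$
The vector $z$ is linear in $\zeta$. So the span of the first $k$ left singular
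vectors of $\Pi$ contains a unit vector $\zeta$ for which $z$ vanishes at all
active rows outside $R_N$. For this choice $\|zA\|\geq\sigma_k(\Pi)-1$, while the
restriction of $z$ to the active rows has norm at most
$\|\zeta_N\|\leq1/\smin(G_N)$. By Lemma~\ref{lem:elim}(ii),
$$
  \|\Sigma\|\geq(\sigma_k(\Pi)-1)\,\smin(G_N).
$$
By Lemmas~\ref{lem:prod}(iii) and~\ref{lem:gauss}(i) and the Gaussian tail bound,
outside an event of probability $4/n$ we have
$$
 \sigma_k(\Pi)\geq n^{-4}(4/3)^N,\qquad\smin(G_N)\geq n^{-3},\qquad
 \max|a_{ij}|\leq n.
$$
Then $\rho\geq\|\Sigma\|/n^2\geq n^{-9}(4/3)^N-1$. Since also $\rho\geq1$, the
theorem follows.
\end{proof}

\section{Exponential Growth}\label{sec:exp}

A less regular pattern removes the logarithmic factors in
Corollary~\ref{cor:stair}. It also defeats pivoting rules that may inspect the
whole matrix.

\begin{theorem}\label{th:exp}
For every $\lambda\geq1$ there are constants $c_\lambda,C_\lambda>0$ with the
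following property. For each $n\geq C_\lambda$ there is a pattern
$S\subseteq[n]^2$ with $|S|\leq C_\lambda n$ such that, with probability at least
$1-C_\lambda n^{-1/8}$, the matrix $A\sim\RR_S$ has $\kappa(A)\leq n^{C_\lambda}$
and every $\lambda$-bounded elimination of $A$ has $\rho\geq e^{c_\lambda n}$.
\end{theorem}

We start from a staircase with overlap $2$ and blocks of bounded size. Rows are
then exchanged between blocks at a small but positive rate, and each exchange
may interrupt the growth. We therefore add connections at all dyadic scales to
carry the growth past these places, and put larger blocks at their ends.

Let $q\geq3$ be an integer, to be chosen large in terms of $\lambda$. Let
$m=q^3$, $d\geq1$ and $N=q2^d$. The {\em blocks} are the integers
$0,\ldots,N+q-1$. The multiples of $q$ are {\em hubs} and the other blocks are
{\em links}. A link $j$ is {\em square} if $j-1$ is also a link. The {\em level}
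$\nu(j)$ of a hub $j$ is the largest $k\leq d$ such that $q2^k$ divides $j$. For
$0\leq k\leq d$, a {\em span of order $k$} is a pair $(a,a+q2^k)$ in which
$0\leq a<N$ is a multiple of $q2^k$. The {\em arcs} are the spans and the pairs
$(j-1,j)$. At most $k+2$ arcs enter a hub of level $k$, and at most $k+2$ leave
it. Put
$$
 (m_j,r_j)=\begin{cases}
 (\lceil2^{k/3}\rceil m,\ 2k+6)&\mbox{if $j$ is a hub of level $k$,}\\
 (m,\ 4)&\mbox{if $j$ is a link that is not square,}\\
 (m,\ 2)&\mbox{if $j$ is a square link.}
 \end{cases}
$$
Block $j$ has a set $R_j$ of $m_j$ rows, a set $I_j$ of $m_j-r_j$ columns and a
set $O_j$ of two columns. A hub has a further set $Z_j$ of $r_j$ columns, and for
a link $Z_j=\emptyset$. The pattern is
$$
  S=\bigcup_j R_j\times\Bigl(I_j\cup O_j\cup Z_j\cup
     \bigcup_{(i,j)\ \mathrm{arc}}O_i\Bigr).
$$
The columns are ordered as $I_0,O_0,I_1,O_1,\ldots$, followed by
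$Z_0,Z_q,\ldots,Z_N$. Let $t_j$ be the last column of $O_j$, and let
$n'=t_{N+q-1}$. Among the first $n'$ columns, the rows of the blocks up to $j$
are supported on $[t_j]$. A hub has two more columns than rows, and the link
after it has two fewer, so the matrix is square. Call its order $n$, and let
$A\sim\RR_S$.

\begin{lemma}\label{lem:size}
We have $n\leq Cq^42^d$, $|S|\leq Cq^72^d$ and $2^d\leq n-n'\leq C2^d$. The
matrix $A$ is almost surely nonsingular, and $\|A\|,\|A^{-1}\|\leq n^{Cq}$ with
probability at least $1-C/n$.
\end{lemma}

\begin{proof}
There are at most $2^{d-k+1}$ hubs of level $k$. Each has at most $2^{1+k/3}m$
rows, with at most $2m_j$ positions in each. There are at most $q2^{d+1}$ links,
each with $m$ rows of at most $m+2$ positions. Also $n-n'$ is the sum of the
$r_j$ over the hubs. Summing gives the three counts.

Put first the rows of the links, and the columns other than the $I_j\cup Z_j$ of
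the hubs. Then $A$ becomes
$\left(\begin{smallmatrix}A_1&0\\A_2&A_3\end{smallmatrix}\right)$, where $A_3$ is
block diagonal with one square Gaussian block for each hub. The matrix $A_1$ is
block diagonal too. For each hub $a$ it has a block with the rows of
$a+1,\ldots,a+q-1$ and the columns $O_a,I_{a+1},O_{a+1},\ldots,O_{a+q-1}$. That
block is in turn block lower bidiagonal, with $q-1$ Gaussian $m\times m$ matrices
on its diagonal. By Lemma~\ref{lem:gauss}(i), with probability at least $1-C/n$
all these square Gaussian matrices have inverses of norm at most $n^4$, and
$\|A\|\leq n^2$. Block substitution, in $q$ stages, gives
$\|A^{-1}\|\leq n^{Cq}$.
\end{proof}

Given an elimination, we say that block $j$ is {\em closed} if
$P_{t_j}\subseteq R_0\cup\cdots\cup R_j$. We seek a condition on $A$ that forces
this.

For $j\leq N$, let $Q_j$ and $\alpha_j$ be associated with $A[R_j,I_j]$ as in
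Lemma~\ref{lem:gauss}(ii). For a link let $W_j=O_j$. For a hub let $W_j$ be the
union of $O_j$ and all $O_i$ such that $(i,j)$ is an arc. In both cases
$|W_j|\leq r_j$. Let $\beta_j$ be the largest norm of a row of $A[[n]\setminus
R_j,O_j]$. We say that $j$ is {\em good} if
$$
  \smin\bigl(Q_jA[R_j,W_j]\bigr)>\lambda r_j\alpha_j\beta_j.
$$

\begin{lemma}\label{lem:closed}
Consider a $\lambda$-bounded elimination and a good block $j$. Then $j$ is closed
in each of the following cases:
\begin{description}
\item[(i)] $j=0$;
\item[(ii)] $j$ is a link and $a=j-1$ is closed;
\item[(iii)] $(a,j)$ is a span and $a$ is closed.
\end{description}
\end{lemma}

\begin{proof}
In case (i) put $a=-1$ and $t_a=0$. In all three cases, an arc that starts
strictly between $a$ and $j$ ends at or before $j$, because dyadic intervals do
not cross.

Suppose that at some step $t\leq t_j$ the pivot row $p$ belongs to a block after
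$j$. Since $a$ is closed, $t>t_a$. Let $v$ be the vector of
Lemma~\ref{lem:elim}(iii) after $t-1$ steps. The rows $P_{t_a}$ vanish on the
columns $t_a+1,\ldots,n'$, and $A[P_{t_a},[t_a]]$ is nonsingular. Hence $v$
vanishes on $[t_a]$.

Among the columns $t_a+1,\ldots,t_j$, row $p$ of $A$ can be nonzero only on
$O_j$. Thus the pivot satisfies $0<|(Av)_p|\leq\beta_j\|v_{O_j}\|$, and in
particular $t\in O_j$. The columns $I_j$ have then been eliminated. They are
supported on $R_j$, so by Lemma~\ref{lem:elim}(i) at most $r_j$ rows of $R_j$ are
active. Consequently $(Av)_{R_j}$ has at most $r_j$ nonzero entries, each of
modulus at most $\lambda\beta_j\|v_{O_j}\|$. It follows that
$$
 \bigl\|Q_jA[R_j,W_j]\,v_{W_j}\bigr\|=\|Q_j(Av)_{R_j}\|
 \leq\lambda r_j\alpha_j\beta_j\|v_{W_j}\|.
$$
As $v_{W_j}\neq0$, this contradicts the goodness of $j$.
\end{proof}

Call a path of arcs from $0$ to $N$ {\em long} if it visits at least
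$(q-2)2^{d-1}$ square links.

\begin{lemma}\label{lem:path}
If $q$ is large enough in terms of $\lambda$, then with probability at least
$1-C2^{-d/8}$ there is a long path whose blocks are all closed in every
$\lambda$-bounded elimination.
\end{lemma}

\begin{proof}
Let $M_j$ be the total number of rows of the blocks $i$ for which $(j,i)$ is an
arc. The matrix $Q_jA[R_j,W_j]$ is Gaussian, and it, $\alpha_j$ and $\beta_j$ are
independent. Also $\bfE\beta_j\leq C\sqrt{\ln M_j}$. By Lemma~\ref{lem:gauss},
\begin{equation}\label{eq:bad}
  \Prob\{j\mbox{ is not good}\}\leq
  C\lambda r_j^3\sqrt{\frac{\ln m_j\,\ln M_j}{m_j}}.
\end{equation}
Call a span of order $k\geq1$ {\em faulty} if its midpoint, a hub of level $k-1$,
is not good. Call a span of order $0$ faulty if one of its $q-1$ links is not
good. Whether $(a,b)$ is faulty depends only on the rows of the blocks
$a+1,\ldots,b$. So these events are independent for spans of the same order.

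For the blocks tested in a span $(a,b)$ of order $k$ we have
$$
 r_j\leq2k+4,\quad m_j\geq2^{(k-1)/3}m,\quad\ln m_j\leq C(k+1)\ln q,\quad
 \ln M_j\leq C(\nu(b)+1)\ln q.
$$
Moreover $\nu(b)+1\leq(k+1)(\nu(b)-k+1)$. Hence~\eqref{eq:bad} gives
$$
 \Prob\{(a,b)\mbox{ is faulty}\}\leq\varepsilon\,2^{-k/8}(\nu(b)-k+1),\qquad
 \varepsilon=\frac{C\lambda\ln q}{\sqrt q}.
$$
In the same way, each of the hubs $0$ and $N$ fails to be good with probability
at most $\varepsilon2^{-d/8}$. Choose $q$ so large that $\varepsilon\leq1/100$.

Let $\phi_k$ be the fraction of the $2^{d-k}$ spans of order $k$ that are faulty.
The average of $\nu(b)-k$ over these spans is less than $1$. Therefore
$\bfE\phi_k\leq2\varepsilon2^{-k/8}$ and, by independence, the variance of
$\phi_k$ is at most $2^{k-d}\bfE\phi_k\leq2^{7k/8-d}$. So
$\phi=\sum_{k=0}^d\phi_k$ has mean at most $1/4$ and standard deviation at most
$\sum_k2^{7k/16-d/2}\leq C2^{-d/16}$. By Chebyshev's inequality, with probability
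at least $1-C2^{-d/8}$ we have $\phi\leq1/2$ and both $0$ and $N$ are good.

On this event, $0$ and $N$ are closed by Lemma~\ref{lem:closed}. Start with the
path consisting of the span $(0,N)$. As long as the path contains a span that is
not faulty, replace it by its two halves or, if it has order $0$, by the $q$ arcs
through its links. By Lemma~\ref{lem:closed}, every block added is closed. At the
end, the path runs through the links of each span of order $0$ that is not
contained in a faulty span. There are at least $(1-\phi)2^d\geq2^{d-1}$ of these,
and each has $q-2$ square links.
\end{proof}

The set of pivot rows depends on $A$ in a complicated way, so we treat all the
possible sets at once. Let $P$ be a set of $n'$ rows. We say that $j$ is a
{\em cut} for $P$ if $|P\cap(R_0\cup\cdots\cup R_j)|=t_j$. At each cut,
$A[P,[n']]$ is block lower triangular. Let $\mathcal P$ be the family of those
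$P$ for which $\det A[P,[n']]$ is not identically zero and some long path
consists of cuts. This family is not random. For $P\in\mathcal P$, let $x^P$ be
the solution of
$$
   A[P,[n']]\,x^P=A[P,\{n'+1\}].
$$
Note that column $n'+1$ belongs to $Z_0$, and so is supported on $R_0$.

\begin{lemma}\label{lem:gain}
If $q$ is large enough, then with probability at least $1-e^{-2^d}$ we have
$\|x^P\|\geq e^{2^d}$ for all $P\in\mathcal P$.
\end{lemma}

\begin{proof}
Fix $P\in\mathcal P$ and a long path of cuts. Write $x_j$ for the restriction of
$x^P$ to $O_j$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by the rows
of the blocks up to $j$. If $j$ is a cut, the first $t_j$ components of $x^P$ are
$\mathcal F_j$-measurable. We claim that, for each arc $(a,b)$ of the path,
\begin{equation}\label{eq:step}
 \bfE\bigl(\|x_b\|^{-1/2}\mid\mathcal F_a\bigr)\leq\theta_b\|x_a\|^{-1/2},\qquad
 \theta_b=\begin{cases}0.85&\mbox{if $b$ is a square link,}\\
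 2m_b^{1/4}&\mbox{otherwise.}\end{cases}
\end{equation}

If $b$ is a square link, then $a=b-1$ and $R_b\subseteq P$. Multiplying the
equations in $R_b$ by $Q_b$ gives $x_b=-G^{-1}Hx_a$, where $G$ and $H$ are
$2\times2$ Gaussian matrices, independent of each other and of $\mathcal F_a$. By
right invariance and Lemma~\ref{lem:prod}(i), the ratio $\|x_b\|/\|x_a\|$ is
distributed as $\chi_2/\chi_1$. By~\eqref{eq:mom},
$\bfE(\chi_1/\chi_2)^{1/2}=\Gamma(3/4)^2/\sqrt\pi<0.85$.

For any other $b$, let $M$ be the diagonal block of $A[P,[n']]$ between the cuts
$a$ and $b$. Take the row of $M^{-1}$ that corresponds to the unknown $t_b$, and
let $y$ be its restriction to $P\cap R_b$. Column $t_b$ of $M$ is supported on
$P\cap R_b$, so $y\,A[P\cap R_b,\{t_b\}]=1$ and
$\|y\|\geq1/\|A[R_b,\{t_b\}]\|$. The component $t_b$ of $x^P$ equals
$$
  -y\,A[P\cap R_b,O_a]\,x_a+\mu,
$$
where $y$, $x_a$ and $\mu$ do not involve $A[R_b,O_a]$. Given all the other
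entries, this component is thus a normal variable with standard deviation
$\|y\|\|x_a\|$. Its moment of order $-1/2$ is largest when $\mu=0$, and so is at
most $2(\|y\|\|x_a\|)^{-1/2}$. Since
$\bfE\|A[R_b,\{t_b\}]\|^{1/2}\leq m_b^{1/4}$, we obtain~\eqref{eq:step}.

The same argument, with column $n'+1$ in the place of $A[R_b,O_a]x_a$, gives
$\bfE\|x_0\|^{-1/2}\leq2m_0^{1/4}$. The sum of $\ln(2m_j^{1/4})$ over all blocks
that are not square links is at most $C2^d\ln q$. Multiplying along the path, and
using $\ln0.85<-0.16$,
$$
  \bfE\|x^P\|^{-1/2}\leq\bfE\|x_N\|^{-1/2}\leq
  \exp\bigl(2^d(C\ln q-0.08(q-2))\bigr).
$$
By Lemma~\ref{lem:size},
$$
 |\mathcal P|\leq\binom{n}{n-n'}\leq\Bigl(\frac{en}{n-n'}\Bigr)^{n-n'}
 \leq\exp(C2^d\ln q).
$$
For large $q$, therefore,
$\sum_{P\in\mathcal P}\bfE\|x^P\|^{-1/2}\leq\exp(-2^{d+1})$. Markov's inequality
gives the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
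Fix $q$ as in Lemmas~\ref{lem:path} and~\ref{lem:gain}, and assume the
conclusions of these two lemmas and of Lemma~\ref{lem:size}. Take any
$\lambda$-bounded elimination and let $P=P_{n'}$. Since $A[P,[n']]$ is
nonsingular, $P$ contains at most $t_j$ rows of the blocks up to $j$. So every
closed block is a cut, and $P\in\mathcal P$.

After $n'$ steps, the vector of Lemma~\ref{lem:elim}(iii) is
$v=(-x^P,1,0,\ldots,0)$. Some active entry thus has modulus at least
$\|Av\|/\sqrt n$. Since $\max|a_{ij}|\leq\|A\|$,
$$
  \rho\geq\frac{\|x^P\|}{\sqrt n\,\kappa(A)}\geq\frac{e^{2^d}}{\sqrt n\,\kappa(A)}.
$$
By Lemma~\ref{lem:size}, both $n$ and $|S|$ are within a factor depending only on
$\lambda$ of $2^d$. This proves the theorem for the orders that arise in the
construction.

For any other large order, take the largest $d$ that fits and append a diagonal
block. The order remains within a constant factor of $2^d$. The new rows are
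never selected in the first $n'$ steps, so the last display still holds. With
probability $1-\Oh(1/n)$ the new entries have moduli between $n^{-2}$ and $n$, so
$\kappa(A)$ remains polynomial.
\end{proof}

\section{Loss of Precision}\label{sec:acc}

The growth factor usually appears in upper bounds for the error. Here we show
that, on our patterns, the error is in fact large.

Let $A$ be nonsingular, and assume that partial pivoting meets no ties. We
renumber the rows so that it produces $A=LU$. The system $Ax=b$ is then solved
through $Ly=b$ and $Ux=y$. As in~\cite{CC09}, the mixed condition number of the
second system is
$$
 \mm(U,y)=\lim_{\delta\to0}\ \sup\frac{\|x'-x\|}{\delta\|x\|}.
$$
The supremum is over the solutions of $U'x'=y'$, where each entry of $(U',y')$
differs from that of $(U,y)$ by a relative amount at most $\delta$. It satisfies
$\mm(U,y)\leq\cc(U,y)$.

Let $\widehat x_\uu$ be the solution computed by partial pivoting and
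substitution in binary floating-point arithmetic with unit roundoff $\uu$. The
data and the result of each operation are rounded to nearest, and the exponent
range is unbounded.

\begin{theorem}\label{th:acc}
Let $n\geq4$, let $A$ be a fixed matrix as above with $\rho\geq n^5$, and let
$b\sim N(0,\Id_n)$. Put $\Lambda=\rho/(n^6\kappa(A))$. Then
$$
 \Prob\{\mm(U,y)\geq\Lambda\}\geq1-\frac2n,\qquad
 \liminf_{\uu\to0}\ \Prob\left\{\frac{\|\widehat x_\uu-x\|}{\|x\|}
 \geq\Lambda\uu\right\}\geq1-\frac{10}n.
$$
\end{theorem}

\begin{corollary}\label{cor:acc}
Let $S$ be the pattern of Theorem~\ref{th:exp} for $\lambda=1$, and let
$A\sim\RR_S$ and $b\sim N(0,\Id_n)$ be independent. There is $c>0$ such that, for
all large $n$ and all $\uu$ small enough in terms of $n$, with probability
$1-\Oh(n^{-1/8})$,
$$
  \mm(U,y)\geq e^{cn}\qquad\mbox{and}\qquad
  \frac{\|\widehat x_\uu-x\|}{\|x\|}\geq e^{cn}\,\uu.
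$$
The same holds for the staircase of Corollary~\ref{cor:stair}, with
$\exp(cn/\log^4n)$ in the place of $e^{cn}$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{th:acc}]
Every entry that occurs in the elimination is a sum of at most $n$ products of an
entry of $L$ and an entry of $U$. So some entry of $U$ satisfies
$|u_{ik}|\geq\rho\max|a_{rs}|/n$. As $U=L^{-1}A$, the $i$th row of $L^{-1}$ has
norm at least $\rho n^{-3/2}$. Its diagonal entry is $1$. Hence $y_i=b_i+\eta$,
where $\eta$ is a centered normal variable that depends only on
$b_1,\ldots,b_{i-1}$ and has standard deviation at least $\frac12\rho n^{-3/2}$.
Each of the two events
\begin{equation}\label{eq:eta}
  |\eta|\geq\tfrac12\rho n^{-5/2}\qquad\mbox{and}\qquad\|b\|\leq n
\end{equation}
fails with probability at most $1/n$. The first implies $|\eta|\geq4n$, and the
second $\|x\|\leq n\|A^{-1}\|$.

Multiplying $y_i$ by $1+\delta$ changes $x$ by $\delta y_iU^{-1}e_i$, and
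$\|U^{-1}e_i\|=\|A^{-1}Le_i\|\geq1/\|A\|$. So~\eqref{eq:eta} gives
$\mm(U,y)\geq|\eta|/(2n\kappa(A))\geq\Lambda$.

For the second statement, fix all components of $b$ other than $b_i$, so that the
first event in~\eqref{eq:eta} holds, and let $b_i$ range over $[-n,n]$. There are
no ties, so for small $\uu$ the computed pivot rows are the exact ones. As
$\uu\to0$, the computed value $\widehat y_i$ tends to $y_i$ uniformly in $b_i$.
For small $\uu$ it thus lies in $[\eta-2n,\eta+2n]$. Floating-point numbers in
this interval are at least $\uu|\eta|/2$ apart. So, for small $\uu$, the number
$\widehat y_i$ takes at most $9n/(\uu|\eta|)$ values. The same is true of
$\widehat x_\uu$, which depends on $b_i$ only through $\widehat y_i$.

The exact solution, in contrast, moves along a line with speed
$\|A^{-1}e_i\|\geq1/\|A\|$ as $b_i$ varies. Put $\tau=\uu|\eta|/(n^2\|A\|)$. The
set of $b_i\in[-n,n]$ with $\|\widehat x_\uu-x\|\leq\tau$ has length at most
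$$
   2\tau\|A\|\cdot\frac{9n}{\uu|\eta|}=\frac{18}{n},
$$
and hence Gaussian measure at most $8/n$. Outside this set, \eqref{eq:eta} gives
$$
 \frac{\|\widehat x_\uu-x\|}{\|x\|}\geq\frac{\uu|\eta|}{n^3\kappa(A)}
 \geq\Lambda\uu.
$$
We conclude by integrating over the other components of $b$ and using Fatou's
lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:acc}]
For a fixed set of pivot rows, the vector $v$ of Lemma~\ref{lem:elim}(iii)
depends only on these rows. Given $v$, the entries $(Av)_i$ of the other rows are
independent centered normal variables, possibly zero. Almost surely no two
nonzero ones have the same modulus, so there are no ties. Now apply
Theorem~\ref{th:acc} to each $A$ that satisfies the conclusion of
Theorem~\ref{th:exp} or Corollary~\ref{cor:stair}, and use Fatou's lemma once
more.
\end{proof}

\section{Additional Remarks}

\noindent
{\bf (1)\quad}
Corollary~\ref{cor:acc} bears on the remark in~\cite{CC09} recalled in the
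Introduction. Componentwise ill-conditioned triangular systems are rare when
their entries are independent. On our patterns, nevertheless, the system $Ux=y$
is one of them with probability tending to one, while $Ax=b$
satisfies~\eqref{eq:CC}. We make no claim about the system $Ly=b$. The loss is
due to the algorithm alone. Since $\kappa(A)$ is polynomial, a normwise backward
stable method such as Householder QR~\cite[Ch.~19]{Higham02} loses only
$\Oh(\log n)$ digits, in norm, on the same data.
\medskip

\noindent
{\bf (2)\quad}
All our results concern the given order of the columns. They do not apply to
complete or rook pivoting, and a code that reorders the columns may avoid the
growth. In particular, the proof of Lemma~\ref{lem:size} shows that the pattern
of Section~\ref{sec:exp} can be permuted to block triangular form, although the
cyclic staircase cannot. We do not know whether every nonsingular pattern has a
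column order under which partial pivoting typically has polynomial growth.
\medskip

\noindent
{\bf (3)\quad}
The results are asymptotic. We have not tried to optimize the constants, and with
those given here Theorem~\ref{th:stair} says nothing about matrices of practical
size. It would be of interest to find how large $m$ must really be in terms of
$w$, and to decide whether the same instability occurs for a cyclic band with
unequal upper and lower bandwidths.

{\small
\begin{thebibliography}{99}

\bibitem{ABD00}
P.~Amodio, J.R.~Cash, G.~Roussos, R.W.~Wright, G.~Fairweather, I.~Gladwell,
G.L.~Kraut, and M.~Paprzycki.
Almost block diagonal linear systems: sequential and parallel solution
techniques, and applications.
{\em Numer. Linear Algebra Appl.}, 7:275--317, 2000.

\bibitem{CC09}
D.~Cheung and F.~Cucker.
Componentwise condition numbers of random sparse matrices.
{\em SIAM J. Matrix Anal. Appl.}, 31:721--731, 2009.

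\bibitem{CC13}
D.~Cheung and F.~Cucker.
Smoothed analysis of componentwise condition numbers for sparse matrices.
arXiv:1302.6004, 2013.

\bibitem{DS01}
K.R.~Davidson and S.J.~Szarek.
Local operator theory, random matrices and Banach spaces.
In {\em Handbook of the Geometry of Banach Spaces}, vol.~I, pages 317--366.
North-Holland, 2001.

\bibitem{DER86}
I.S.~Duff, A.M.~Erisman, and J.K.~Reid.
{\em Direct Methods for Sparse Matrices}. Oxford University Press, 1986.

\bibitem{Foster94}
L.V.~Foster.
Gaussian elimination with partial pivoting can fail in practice.
{\em SIAM J. Matrix Anal. Appl.}, 15:1354--1362, 1994.

\bibitem{Higham02}
N.J.~Higham.
{\em Accuracy and Stability of Numerical Algorithms}. SIAM, 2nd edition, 2002.

\bibitem{HT24}
H.~Huang and K.~Tikhomirov.
Average-case analysis of the Gaussian elimination with partial pivoting.
{\em Probab. Theory Related Fields}, 189:501--567, 2024.

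\bibitem{Newman86}
C.M.~Newman.
The distribution of Lyapunov exponents: exact results for random matrices.
{\em Comm. Math. Phys.}, 103:121--126, 1986.

\bibitem{SU26}
R.~Shah and J.~Urschel.
Entry growth in Gaussian elimination. arXiv:2608.19189, 2026.

\bibitem{SY26}
D.A.~Spielman and X.~Yu.
Large growth happens: Gaussian elimination with partial pivoting on random
matrices. arXiv:2610.08701, 2026.

\bibitem{TS90}
L.N.~Trefethen and R.S.~Schreiber.
Average-case stability of Gaussian elimination.
{\em SIAM J. Matrix Anal. Appl.}, 11:335--360, 1990.

\bibitem{Urschel26}
J.~Urschel.
On the growth factor of random matrices. arXiv:2610.06785, 2026.

\bibitem{VT98}
D.~Viswanath and L.N.~Trefethen.
Condition numbers of random triangular matrices.
{\em SIAM J. Matrix Anal. Appl.}, 19:564--581, 1998.

\bibitem{Wilkinson61}
J.H.~Wilkinson.
Error analysis of direct methods of matrix inversion.
{\em Journal of the ACM}, 8:281--330, 1961.

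\bibitem{Wright93}
S.J.~Wright.
A collection of problems for which Gaussian elimination with partial pivoting is
unstable. {\em SIAM J. Sci. Comput.}, 14:231--238, 1993.

\end{thebibliography}
}

\end{document}
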